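# Optimal weights for the parametric ℓ₁-problem with a Stieltjes matrix: $2^{\Theta(\sqrt n)}$ pieces in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the solution path of an unconstrained quadratic program in $n$ variables with a Stieltjes matrix and a weighted $\ell_1$-regularizer. Gómez, He and Pang showed that the path can be traced in $n$ steps when the weights satisfy a condition that not every Stieltjes matrix admits. We determine what the choice of weights can achieve without that condition. The weights may depend on the matrix but not on the linear term. For every Stieltjes matrix, suitably scaled random weights give, with high probability, at most $2^{O(\sqrt n)}$ pieces for all linear terms simultaneously. Conversely, we construct Stieltjes matrices for which every positive weight vector gives $2^{\Omega(\sqrt n)}$ pieces for some linear term. The zero entries of these matrices are essential: a Stieltjes matrix without zero entries has weights that give at most $n^2+1$ pieces.

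**Keywords** Sparse optimization · Parametric quadratic programming · Stieltjes matrices · Lower bounds

**Mathematics Subject Classification** 90C20 · 90C31 · 90C33 · 62J07

## 1 Introduction

In 1985, Pang and Chandrasekaran [11] identified linear complementarity problems that parametric pivoting solves in at most $n$ pivots. The key is a parametric vector that is chosen from the matrix alone and serves every right-hand side. Gómez, He and Pang [6, Sect. 7] brought this idea to sparse optimization, where the weights of an $\ell_1$-regularizer take the place of that vector. Weights matched to the Hessian can make the solution path short, and the regularization parameter can then be selected by searching the pieces one at a time.

For variables of unknown sign, their result [6, Theorem 19] concerns a Stieltjes matrix $Q$, i.e., a symmetric positive definite matrix with nonpositive off-diagonal entries. The path is traced in $n$ steps if the weights $p>0$ satisfy

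$$p_i+Q_{i\alpha}Q_{\alpha\alpha}^{-1}p_\alpha>0\qquad\text{for all index sets }\alpha\text{ and all }i\notin\alpha. \tag{1}$$

Such weights need not exist. For the $3\times3$ matrix with unit diagonal and off-diagonal entries $-1/3$, condition (1) requires each weight to exceed the average of the other two. We therefore ask how far the result extends if more steps are allowed. In particular, does every Stieltjes matrix have weights that make all its paths polynomially long?

The answer is negative. The best guarantee for the class is $2^{\Theta(\sqrt n)}$ pieces. Our upper bound needs no assumption on conditioning. Our lower bound covers all positive weights, however they are computed and however large their ratios.

Throughout, we count the pieces of the exact path, and the weights are fixed before the linear term. The lower bound thus applies to every method that lists the pieces. It does not address approximate paths or weights that depend on the linear term.

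## 2 Problem formulation and main results

Write $[n]\triangleq\{1,\dots,n\}$, let $\mathbf 1$ be the vector of ones, and let $\circ$ denote the componentwise product. For a Stieltjes matrix $Q$ and weights $p>0$, consider problem (28) of [6]:

$$\underset{x\in\mathbb R^n}{\textbf{minimize}}\quad q^\top x+\tfrac12x^\top Qx+\gamma\sum_{i=1}^np_i|x_i|,\qquad\gamma>0. \tag{2}$$

Its unique solution $x(\gamma)$ is characterized by

$$|(q+Qx)_i|\le\gamma p_i\ \text{ for all }i,\qquad (q+Qx)_i=-\gamma p_i\operatorname{sgn}(x_i)\ \text{ if }x_i\ne0. \tag{3}$$

By (3), the path is affine between any two parameters at which it has the same sign vector. A *piece* is a maximal interval on which the path is affine. Let $N(Q,p)$ be the largest number of pieces over all $q\in\mathbb R^n$.

**Theorem 1** *Let $Q$ be a Stieltjes matrix of order $n$, and let $d>0$ satisfy $Qd\ge0$; for instance, $d=Q^{-1}\mathbf 1$. Choose the numbers $d_ip_i$ independently and uniformly from $[1,2]$. With probability at least $1-(5/8)^n$,*

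$$N(Q,p)\le C\,n^7\,2^{5\sqrt n},$$

*where $C$ is an absolute constant.*

In the sparse and smooth signal model of [6], the matrix $Q$ is the identity plus a graph Laplacian. One may then take $d=\mathbf 1$, so that all weights lie in $[1,2]$.

**Theorem 2** *There is a constant $c>0$ such that, for every sufficiently large $n$, some rational Stieltjes matrix $Q$ of order $n$ with $Q\mathbf 1\ge0$ satisfies*

$$N(Q,p)\ge2^{c\sqrt n}\qquad\text{for every }p>0.$$

Together, the theorems give $\max_Q\min_{p>0}N(Q,p)=2^{\Theta(\sqrt n)}$, where $Q$ ranges over the Stieltjes matrices of order $n$.

### 2.1 A synopsis

For Theorem 1, we show that the suitably normalized slopes of the path have polynomial total variation. On an interval that carries variation at most $\varepsilon$, the variables entering or leaving the support force cancellations among the weights to accuracy $O(n\varepsilon)$. When $\varepsilon=2^{-\Theta(\sqrt n)}$, random weights allow only $O(\sqrt n)$ such cancellations at once.

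For Theorem 2, we build a matrix of order $O(m^2)$ that contains two ways of counting to $2^m$. The first uses two comparable large weights and cancels the effect of the others to $O(m)$ binary digits. The second uses many weights of very different sizes. Every weight vector permits one of the two.

### 2.2 Related literature

For general positive definite matrices and equal weights, Mairal and Yu [10] showed that the worst case is exactly $(3^n+1)/2$ pieces. An earlier exponential example for support vector machines appears in [5]. Conditions for a monotonically growing support are given in [4,6]. He et al. [7] compare the $\ell_0$-, $\ell_1$- and capped $\ell_1$-paths for Stieltjes matrices and study when they can be traced in strongly polynomial time. To our knowledge, neither a subexponential guarantee for all Stieltjes matrices nor a superpolynomial Stieltjes example valid for all weights was known. Black [2] proves lower bounds in a similar spirit for the shadow simplex method.

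Li and Singer [9], and more recently Sharma [12], obtain polynomial path bounds after a Gaussian perturbation of the design, with the response fixed in advance. In Theorem 1 the matrix is unperturbed, and the linear term may be chosen after the weights are revealed. Our final counting step has the same form as that of [9], where many support changes in one interval force an unlikely coincidence.

Repeated folding, used in Sect. 5.2, is familiar from Klee–Minty cubes [8] and from deep networks [13]. The electrical facts in Sect. 3 are classical [3]. We also use a theorem of Alon and Chung [1], stated in Sect. 5.5.

## 3 Stieltjes matrices as networks

Recall that a Stieltjes matrix has a nonnegative inverse. We call it a *network* if $Q\mathbf 1\ge0$. Adjoin a ground node $0$, with $x_0=0$ and coordinate vector $e_0=0$. Define the *conductances* $c_{ij}\triangleq-Q_{ij}$ for $i\ne j$ and $c_{i0}\triangleq(Q\mathbf 1)_i$. Then

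$$(Qx)_i=\sum_{j\ne i}c_{ij}(x_i-x_j).$$

The *resistance* between distinct nodes is $R_{ij}\triangleq(e_i-e_j)^\top Q^{-1}(e_i-e_j)$. For a partition $(\alpha,\beta)$ of $[n]$ and a vector $f$, put

$$H\triangleq-Q_{\beta\alpha}Q_{\alpha\alpha}^{-1},\qquad Q/\alpha\triangleq Q_{\beta\beta}+HQ_{\alpha\beta},\qquad f^\beta\triangleq f_\beta+Hf_\alpha .$$

Thus $(Qx)^\beta=(Q/\alpha)x_\beta$. Minimizing $\frac12x^\top Qx-f^\top x$ over $x_\alpha$ replaces $(Q,f)$ by $(Q/\alpha,f^\beta)$. We call this *eliminating* $\alpha$.

**Lemma 3** *Let $Q$ be a network.*

(a) *The matrix $H$ is nonnegative, with column sums at most one. The matrix $Q/\alpha$ is a network whose row sums are no smaller, and whose resistances are the same, as the corresponding ones of $Q$.*

(b) *$|x_i-x_j|\le R_{ij}\|Qx\|_1$ for every $x$.*

(c) *$R_{ij}=\max_{x\ne0}(x_i-x_j)^2/x^\top Qx$. Hence $R_{ij}$ is at most the sum of the reciprocal conductances along any path from $i$ to $j$. In particular, $c_{ij}R_{ij}\le1$.*

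*Proof* Clearly $H\ge0$. Multiplying $(Q\mathbf 1)_\alpha\ge0$ by $Q_{\alpha\alpha}^{-1}$ gives $H^\top\mathbf 1\le\mathbf 1$. The Schur complement is a Stieltjes matrix with $(Q/\alpha)\mathbf 1=(Q\mathbf 1)^\beta$ and inverse $(Q^{-1})_{\beta\beta}$. This proves (a).

For (b), the vector $v=Q^{-1}(e_i-e_j)$ is harmonic away from $i$ and $j$ on the connected graph that includes the ground. All its values, including $v_0=0$, therefore lie in $[v_j,v_i]$. So $\|v\|_\infty\le R_{ij}$, while $x_i-x_j=v^\top Qx$. Part (c) follows from the Cauchy–Schwarz inequality. □

## 4 The upper bound: random weights

After the substitution $x_i=d_i\tilde x_i$, we may assume that $Q$ is a network and $p\in[1,2]^n$. In this section, sums over $(i,j)$ run over the $n^2$ pairs with $i\in[n]$ and $j\in\{0,\dots,n\}\setminus\{i\}$.

### 4.1 Reduction to fixed signs

**Lemma 4** *For every $q$, the range of $\gamma$ can be divided into at most $2n^3$ intervals, on each of which no variable takes both signs.*

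*Proof* Put $\tau=1/\gamma$, $z=-\tau(q+Qx)$, $y=-Q^{-1}q$ and $g_{ij}=|y_i-y_j|/R_{ij}$. Consider an interval with constant sign vector, support $\alpha$ and zero set $\beta$. There $z_\alpha$ is constant. Since $z=\tau Q(y-x)$, we have

$$z_\beta+Hz_\alpha=\tau\rho,\qquad\text{where }\rho\triangleq(Q/\alpha)y_\beta .$$

Hence $\|dz/d\tau\|_1=\|\rho\|_1$ and $\tau\|\rho\|_1\le\|z\|_1\le2n$.

Apply Lemma 3 to $Q/\alpha$. By (b), $g_{ij}\le\|\rho\|_1$ for $i,j\in\beta\cup\{0\}$. By (c), $\|\rho\|_1$ is at most the sum of $g_{ij}$ over these pairs. Consequently

$$\|dz/d\tau\|_1\le\sum_{(i,j):\ \tau g_{ij}\le2n}g_{ij}.$$

Each pair contributes at most $2n$ to the integral over $\tau>0$, so $z$ has total variation at most $2n^3$. Divide the range into intervals of variation at most one. By (3), a change of $x_i$ from one sign to the other moves $z_i$ by $2p_i\ge2$. □

### 4.2 The variation of the slopes

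Fix $s\in\{\pm1\}^n$ and put $f=s\circ p$. For $\gamma\in\mathbb R$ and $j\in\{0,\dots,n\}$, let $x^j(\gamma)$ solve

$$\textbf{minimize}\ \ (q+\gamma f)^\top x+\tfrac12x^\top Qx\quad\textbf{subject to}\ \ s\circ x\ge0,\ \ x_j=0. \tag{4}$$

The last constraint is vacuous when $j=0$. From now on in this section, $x\triangleq x^0$ and $w\triangleq q+\gamma f+Qx$. The optimality conditions are $0\le s\circ x\perp s\circ w\ge0$. On each interval of Lemma 4, the path of (2) equals $x$ for some $s$.

For a continuous piecewise affine function $h$, let $V(h)$ be the total variation of its slope $h'$.

**Lemma 5** *For every pair $(i,j)$, we have $V(x_i^j)\le4nR_{ij}$.*

*Proof* The positive and negative parts of $h$ satisfy

$$V(h_+)\le V(h)+|(h_-)'(-\infty)|+|(h_-)'(+\infty)|. \tag{5}$$

Indeed, on a bounded maximal interval where $h<0$, the slope takes both signs, so replacing it by zero does not increase the variation. On an unbounded such interval, first replace the slope by its limiting value and then by zero. Only the second replacement can increase the variation, and by at most the modulus of that value.

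Apply (5) to $h=s_i(Q_{ii}x_i-w_i)$. Here $h_+=s_iQ_{ii}x_i$ and $h_-=s_iw_i$. Moreover, $h$ differs from $s_i\sum_{l\ne i}c_{il}x_l$ by an affine function. Thus

$$Q_{ii}V(x_i)-\sum_{l\ne i}c_{il}V(x_l)\le b_i\triangleq|w_i'(-\infty)|+|w_i'(+\infty)|.$$

On an interval with zero set $\beta$, the vector $w'$ equals $f^\beta$ on $\beta$ and vanishes elsewhere. Hence $\|w'\|_1\le2n$ and $\|b\|_1\le4n$. Since $Q^{-1}\ge0$, Lemma 3(b) gives $V(x_i)\le(Q^{-1}b)_i\le4nR_{i0}$.

For $j\ne0$, apply this bound to $Q$ with row and column $j$ removed. By Lemma 3(c), the resistance from $i$ to the ground in that network is at most $R_{ij}$. □

Let $\Delta$ denote the jump at a point, and define the *load* of the point as

$$\sum_{(i,j)}|\Delta(x_i^j)'|/R_{ij}.$$

By Lemma 5, the loads sum to at most $4n^3$.

We may assume that, for all $s$ and $\gamma$, at most one index satisfies $x_i=w_i=0$. Indeed, the exceptional vectors $q=w-Qx-\gamma f$ lie in finitely many subspaces of dimension at most $n-1$. A sufficiently small perturbation of $q$ cannot decrease the number of pieces of (2), since failure to be affine on a given interval persists under perturbation.

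Consider a breakpoint of $x$ with support $\alpha$, zero set $\beta$, and $x_i=w_i=0$. For $j\in(\beta\cup\{0\})\setminus\{i\}$, we have $x^j=x$ near this point. Also, $\Delta w'_\alpha=0$ and $\Delta w'_\beta=(Q/\alpha)e_i\,\Delta x_i'$. By Lemma 3(c), column $i$ of $Q/\alpha$ has $\ell_1$-norm at most $2\sum_j1/R_{ij}$, with the sum over the same indices $j$. Therefore

$$\|\Delta w'\|_1\le2\cdot(\text{load of the point}). \tag{6}$$

### 4.3 Intervals of small load

Let $I$ be an open interval of total load at most $\varepsilon$. Call an open subinterval with constant support a *stretch*. Let $Z$ be the set of indices that vanish on every stretch of $I$. Let $K$ be the set of indices that vanish on some stretches but not on all.

**Lemma 6** *Let $J$ be either $\{i\in K:s_i=1\}$ or $\{i\in K:s_i=-1\}$, and put $B=J\cup Z$. Then $|f^B_i|\le7n\varepsilon$ for all $i\in J$.*

*Proof* By symmetry, assume that $s_i=1$ on $J$.

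*Step 1: comparison.* We claim that $x^j\le x$ for $j\in J$. Put $\delta=x^j-x$ and $U=\{i:\delta_i>0\}$, so that $j\notin U$. An index $i\in U$ has $x_i^j>0$ if $s_i=1$, and $x_i<0$ if $s_i=-1$. In either case complementarity gives $(Q\delta)_i\le0$. The signs of the off-diagonal entries then give $Q_{UU}\delta_U\le0$. Hence $\delta_U\le0$, and $U$ is empty.

For $j\in Z\cup\{0\}$ we have $x^j=x$ on $I$. Thus, for $i\in J$ and $j\in(B\cup\{0\})\setminus\{i\}$, the function $x_i^j$ vanishes on any stretch where $x_i$ does. The bound on the load yields

$$|(x_i^j)'|\le\varepsilon R_{ij}\qquad\text{throughout }I. \tag{7}$$

*Step 2: elimination.* Each $w_i$ with $i\notin Z$ vanishes on some stretch. By (6), $\sum_{i\notin Z}|w_i'|\le2\varepsilon$ on every stretch. Let $S$ be the Schur complement of $Q$ on $B$, with conductances $\tilde c_{ij}\le1/R_{ij}$. From $w'=f+Qx'$ and Lemma 3(a),

$$\|S_{JJ}x_J'+f_J^B\|_1\le2\varepsilon\qquad\text{on every stretch}. \tag{8}$$

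*Step 3: conclusion.* For $i\in J$, the entry $(S_{JJ}x_J')_i$ is a sum of at most $n$ terms $\tilde c_{ij}(x_i'-x_j')$. If $j\in Z\cup\{0\}$, the term has modulus at most $\varepsilon$ by (7). If $j\in J$, the same is true on a stretch where $x_j=0$.

Between any two stretches, $S_{JJ}x_J'$ changes by at most $4\varepsilon$ in $\ell_1$-norm, by (8). Lemma 3(b) and (c), applied to $S_{JJ}$, show that each term with $j\in J$ changes by at most $4\varepsilon$. So every term has modulus at most $5\varepsilon$ on every stretch. Now (8) gives $|f_i^B|\le5n\varepsilon+2\varepsilon$. □

*Proof of Theorem 1* Let $k=\lceil\sqrt n\rceil$ and $\varepsilon=8^{-k}/(14n)$. Fix disjoint sets $J,Z$ with $|J|\ge k$, and fix the signs outside $Z$. For $i\in J$, the number $f_i^B$ is $s_ip_i$ plus a linear function of the weights outside $B$. The conclusion of Lemma 6 therefore has probability at most $(14n\varepsilon)^k\le8^{-n}$.

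There are at most $5^n$ such events, and none involves $q$. With probability at least $1-(5/8)^n$, none occurs. Then $|K|<2k$ for every $s$, every nonexceptional $q$, and every open interval of load at most $\varepsilon$. Such an interval has at most $4^k$ supports on its stretches, hence at most $4^k$ pieces.

Cutting greedily at no more than $4n^3/\varepsilon$ points leaves only intervals of this kind. By Lemma 4,

$$N(Q,p)\le2n^3\,(56n^48^k+1)\,4^k=O\big(n^72^{5\sqrt n}\big).\qquad\square$$

## 5 The lower bound: one matrix for all weights

### 5.1 Local problems

Given $(Q,p)$, declare each node *deleted*, *free* or *one-sided*. Give deleted nodes the sign $s_i=0$ and every other node a sign $s_i=\pm1$. We call $f_i\triangleq s_ip_i$ the *force* at node $i$. For a vector of *offsets* $b$, let $\xi(t)$ solve

$$\begin{aligned}&\textbf{minimize}\quad\tfrac12\xi^\top Q\xi-(b+tf)^\top\xi\\&\textbf{subject to}\quad\xi_i=0\ \ (i\text{ deleted}),\qquad s_i\xi_i\ge0\ \ (i\text{ one-sided}).\end{aligned} \tag{9}$$

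**Lemma 7** *On any compact interval, $\xi$ has at most $N(Q,p)$ pieces.*

*Proof* Let $\bar x_i=s_i$ at free nodes and $\bar x_i=0$ elsewhere. Put $q=-Q\bar x-f-\delta b$, $\gamma=1-\delta t$ and $x=\bar x+\delta\xi(t)$. Then

$$q+Qx=-\gamma f+\delta\,(Q\xi-b-tf).$$

For small $\delta>0$, the optimality conditions of (9) imply (3) throughout the interval. □

We may therefore choose the roles, signs and offsets after seeing $p$. Unspecified offsets are zero. Free nodes can be eliminated as in Sect. 3.

### 5.2 A folding network

The graph $\mathcal F_m$ has free nodes $u_k,v_k$ for $0\le k\le m$. For each $k\ge1$ and each pair $(y,y')\in\{u_{k-1},v_{k-1}\}\times\{u_k,v_k\}$, it also has a one-sided node adjacent to $y$ and $y'$. This node has sign $+$ if $y'=u_k$, and sign $-$ otherwise.

**Lemma 8** *Let $0<a\le1/8$. Consider a problem of the form (9) on $\mathcal F_m$, with entry $-a$ on each edge and with arbitrary real forces. Suppose that, up to errors of at most $a^{5m}$, all diagonal entries are $1$ and the forces are $1$ at $u_0$, $-1$ at $v_0$, and $0$ elsewhere. Then suitable offsets give at least $2^m$ pieces.*

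*Proof* Starting from $\ell_m=1$ and $d_{m+1}=0$, define backwards

$$d_k=\ell_k-2d_{k+1},\qquad\ell_{k-1}=2d_k/a^2-\ell_k .$$

Induction gives $\ell_k/2\le d_k\le\ell_k\le\ell_{k-1}\le2\ell_k/a^2$. For $k\ge1$, place the offset $-d_k$ at $u_k$ and $d_k$ at $v_k$.

First suppose there are no errors. By symmetry and uniqueness, the values at $u_k$ and $v_k$ have the form $y_k$ and $-y_k$. The four one-sided nodes of level $k$ have values $\pm g_k,\pm h_k$. With $g_{m+1}=h_{m+1}=0$, the optimality conditions are $y_0=t+a(g_1-h_1)$ and

$$g_k=a(y_k+y_{k-1})_+,\quad h_k=a(y_k-y_{k-1})_+,\quad y_k=a(g_k+h_k+g_{k+1}-h_{k+1})-d_k. \tag{10}$$

Given $y_{k-1}$, the equations of levels $k,\dots,m$ are the optimality conditions of a strictly convex quadratic program. They thus determine $y_k=Y_k(y_{k-1})$. Negating $y_{k-1}$ only exchanges $g_k$ and $h_k$, so $Y_k$ is even.

For $y_{k-1}=\ell_{k-1}$, the solution is $(y_j,g_j,h_j)=(\ell_j,2d_j/a,0)$ for all $j\ge k$. For $y_{k-1}=0$, take $(y_k,g_k,h_k)=(-\ell_k,0,0)$ and keep the later levels, with $g_{k+1}$ and $h_{k+1}$ exchanged. Hence

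$$Y_k(\pm\ell_{k-1})=\ell_k,\qquad Y_k(0)=-\ell_k .$$

Also, $y_0=\pm\ell_0$ at $t=\pm d_0$. By induction and the intermediate value theorem, $y_m$ alternates between $1$ and $-1$ at $2^m+1$ points of $[-d_0,d_0]$.

Now allow the errors. The smallest eigenvalue of the matrix is at least $1/2$ without them and at least $1/4$ with them. The unperturbed solution $\xi$ solves the perturbed problem after its linear term is changed by at most $a^{5m}(\|\xi\|_2+|t|\sqrt{6m+2})$. On $[-d_0,d_0]$ we have $\|\xi\|_2\le2\sqrt{2m+2}\,\ell_0$ and $|t|\le\ell_0\le a^{-3m}$. The two solutions thus differ by at most $28\sqrt m\,a^{2m}<1$. All $2^m$ sign changes at $u_m$ survive, and each piece accounts for at most one. □

Weights equal to $1$ at $u_0,v_0$ and tiny elsewhere thus give $2^{\Omega(n)}$ pieces, so the choice of weights in Theorem 1 matters. The next two subsections produce the data of Lemma 8 from arbitrary weights.

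### 5.3 Cells: adjusting a force and a diagonal entry together

Deleting neighbors of a node changes both its force and its diagonal entry after elimination. A *cell* allows us to control the two simultaneously.

Let $\theta=1/100$ and $\psi(k)=2^{-|k|}(1+|k|)^{-2}$ for $k\in\mathbb Z$. Then

$$\sum_k\psi(k)\le2,\qquad\sum_l\psi(l)\psi(k-l)\le20\,\psi(k),\qquad\psi(k+1)\ge\psi(k)/8. \tag{11}$$

For the middle inequality, note that one of $|l|$ and $|k-l|$ is at least $|k|/2$, and that $\sum_l(1+|l|)^{-2}<2.3$.

A cell has three parameters: a multiple $r$ of three, a rational $\eta\in(0,\theta]$, and a positive integer $M$. It consists of a *gate*, an *anchor*, and two identical sides labelled $+$ and $-$. Each side contains:

- a *port* and $M$ *selectors*;
- an *entry*, of depth $0$;
- $r$ *switches* at each depth $1,\dots,M$.

The entry and the switches form the *ladder* of the side. Write $k_i$ for the depth of a ladder node. Put $\mu_i=1/r$ at switches and $\mu_i=1$ elsewhere. Apart from the anchor, the nonzero matrix entries are as follows.

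- The gate, ports and selectors have diagonal entry $1$.
- Within a ladder, $Q_{ij}=\mu_i\delta_{ij}-\theta\mu_i\mu_j\psi(k_i-k_j)$.
- Ladder node $i$ is joined to the gate with conductance $\chi_i\triangleq\theta\mu_i\psi(k_i)$.
- Selector $l$ is joined to the port and to the entry of its side, each with conductance $\zeta_l\triangleq\eta^2(1-\eta)^l$.

Row $i$ of this matrix has sum at least $\mu_i/2$. Join each node to the anchor with conductance equal to that row sum, leaving its diagonal entry unchanged. The cell is the resulting graph Laplacian. The *weight* of a set of nodes is the sum of its $p_i$.

**Lemma 9** *There are absolute constants $r,\eta,C_0,c_0>0$ and numbers $\sigma_M\in[0,1/2]$ with the following property. Take a cell of weight $w$, with its anchor deleted and either sign at its gate. Suppose that port $\pm$ has its diagonal entry replaced by $d^\pm\in[1,3]$ and its force by $\pm F^\pm$. Let $W$ and $\varphi$ satisfy*

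$$C_0w\le F^\pm\le W,\qquad-F^-/C_0\le\varphi\le F^+/C_0 .$$

*One can delete some selectors and switches, and make the remaining nodes of side $\pm$ free with sign $\pm$, so that eliminating both sides*

- *lowers the diagonal entry of the gate by $\sigma_M+O(2^{-c_0M})$; and*
- *leaves the force $\varphi+O(2^{-c_0M}W)$ at the gate.*

*Proof* All constants in $O(\cdot)$ and $\Theta(\cdot)$ below are independent of $r$, $\eta$, $M$ and $p$. On each side we keep exactly one selector. At each depth we always keep the heaviest $r/3$ switches, and we call the other switches *optional*.

*Step 1: the effect of one switch.* Consider one side, with selector $l$, and measure forces in absolute value. Eliminating the port and the selector lowers the diagonal entry of the entry node by some $\nu\le\eta$. It adds to that node the force

$$\Lambda=(1+O(\eta))\,\zeta_l^2F/d+O(w),\qquad\Lambda\ge\zeta_l^2F/d. \tag{12}$$

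Let $\pi_i=p_i$ on the whole ladder, with $\Lambda$ added at the entry, and put $\Phi_k\triangleq\sum_i\psi(k-k_i)\pi_i$.

On the kept ladder nodes, the matrix is $\operatorname{diag}(\mu)(I-P)$, where $P_{ij}$ lies between $\theta\mu_j\psi(k_i-k_j)$ and twice that value. By (11) and the Neumann series, its inverse $\Gamma$ satisfies

$$\theta\,\psi(k_i-k_j)\le\Gamma_{ij}-\delta_{ij}/\mu_j\le4\theta\,\psi(k_i-k_j). \tag{13}$$

Eliminating the ladder lowers the diagonal entry of the gate by $\chi^\top\Gamma\chi$ and delivers the force $\chi^\top\Gamma\pi$. Here the vectors are restricted to the kept nodes.

Add an optional switch $i$ of depth $k$, and let $v$ be its vector of conductances to the kept ladder nodes. By block inversion, the two quantities increase by

$$\frac{(\chi_i+v^\top\Gamma\chi)^2}{Q_{ii}-v^\top\Gamma v}\qquad\text{and}\qquad\frac{(\chi_i+v^\top\Gamma\chi)(\pi_i+v^\top\Gamma\pi)}{Q_{ii}-v^\top\Gamma v}.$$

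The denominator lies in $[1/(2r),1/r]$ by Lemma 3(a). By (11) and (13), $(\Gamma v)_j=\Theta(\psi(k-k_j)/r)$. The kept nodes carry at least a third of $\pi$ at each depth, and $\pi_i\le3\Phi_k/r$. The two increments are therefore

$$\Theta\big(\psi(k)^2/r\big)\qquad\text{and}\qquad\Theta\big(\psi(k)\Phi_k/r\big). \tag{14}$$

*Step 2: coarse adjustment.* Begin with half of the optional switches at each depth. Let $\sigma_M/2$ be the value of $\chi^\top\Gamma\chi$ when $\nu=0$, and let $T$ be the corresponding component of $\Gamma\chi$ at the entry. By symmetry, neither depends on which switches are kept. By (13) and Lemma 3(a), $\theta\le T\le1$ and $\sigma_M\le1/2$. Allowing $\nu\le\eta$ changes both quantities by $O(\eta)$.

Put $\lambda^\pm=w/\eta+(\pm\varphi)_+/T$ and $\lambda=\max(\lambda^+,\lambda^-)$. If $C_0$ is large enough in terms of $\eta$, then $\lambda^\pm\le\zeta_1^2F^\pm/3$. On each side choose the last selector with $\zeta_l^2F^\pm/d^\pm\ge\lambda^\pm$. By (12),

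$$\Lambda^\pm=(1+O(\eta))\lambda^\pm+O(\zeta_M^2W).$$

Let $E_1$ be the decrease of the diagonal entry of the gate, minus $\sigma_M$. Let $E_2$ be the force at the gate, minus $\varphi$. Since $T(\lambda^+-\lambda^-)=\varphi$, we have

$$E_1=O(\eta),\qquad E_2=O(\eta\lambda+\zeta_M^2W).$$

If $\eta\lambda<\zeta_M^2W$, then $w$, $|\varphi|$ and $\Lambda^\pm$ are all $O((1-\eta)^{2M}W)$. The required bound on $E_2$ then holds for every choice of switches, and only the part of Step 3 concerning $E_1$ is needed. Otherwise $E_2=O(\eta\lambda)$.

*Step 3: fine adjustment.* Put $A_k=\psi(k)^2$ and $B_k=\psi(k)\max(\Phi_k^+,\Phi_k^-)$. Each decreases by a factor of at most $64$ when $k$ increases by one. We treat the depths in order. For a small constant $c_1$, we maintain

$$|E_1|\le c_1A_k,\qquad|E_2|\le c_1B_k\qquad\text{on arrival at depth }k. \tag{15}$$

Adding a switch on side $+$ changes $(E_1,E_2)$ with signs $(+,+)$. Adding one on side $-$ gives $(+,-)$. Removals give the other two sign patterns. At depth $k$, make $r/3$ moves with optional switches, always choosing the pattern opposite to the current signs of $(E_1,E_2)$. Zero counts as positive. Each kind of move is available at least $r/3$ times.

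Measure the two errors in units of $A_k/r$ and $B_k/r$. By (14), there is an absolute integer $C\ge1$ such that each move changes $E_1$ by an amount in $[1/C,C]$ and changes $E_2$ by at most $C$. A move on the side with the larger $\Phi_k$ changes $E_2$ by at least $1/C$.

An error that enters $[-C,C]$ stays there. The error $E_1$ enters within $Cc_1r$ moves. After that, it cannot keep its sign for more than $C^2+1$ consecutive moves. While $|E_2|>C$, the sign of $E_2$ is constant, so the side being used changes whenever the sign of $E_1$ does. Every $C^2+2$ moves then reduce $|E_2|$ by at least $1/C$. Both errors thus enter $[-C,C]$ within $(C^2+3)Cc_1r$ moves.

Choose $c_1$ so that this number is at most $r/3$. Choose $r\ge64C/c_1$, so that (15) passes from $k$ to $k+1$. Since $A_1=1/64$ and $B_1\ge\lambda/64$, a small enough $\eta$ gives (15) for $k=1$. Finally choose $C_0$. At the end, $|E_1|\le A_M\le4^{-M}$ and $|E_2|\le B_M\le2^{1-M}W$. □

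### 5.4 Rings: supplying the ports

Lemma 9 requires two opposite forces that dominate the weight of the cell. We obtain them from other cells.

A *ring* is a cycle of $L$ cells, in which port $+$ of each cell is joined to port $-$ of the next with unit conductance. Further edges, called *outside edges*, may be attached to gates, ports and anchors. Their total conductance at any such node is at most $\kappa\triangleq1/(200L^3)$. Ring edges and outside edges add their conductances to the diagonal entries of their ends.

Let $h=\lceil\sqrt{20C_0L}\,\rceil$. Call a cell *light* if at least $2h+1$ other cells of its ring weigh at least as much. At most $2h+1$ cells of a ring are not light.

**Lemma 10** *Given a light cell of weight $w$, one can delete another cell of its ring so that the following holds. Make the remaining arc at port $\pm$ free with sign $\pm$, and suppose that all outside edges of the two arcs lead to deleted nodes or to the ground. Then eliminating the arcs adds to port $\pm$ a force of sign $\pm$ and modulus at least $C_0w$.*

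*Proof* Take $2h+1$ other cells of weight at least $w$, in cyclic order from the given cell, and delete the middle one. Let $\alpha$ be one of the arcs. It delivers the force $u^\top p_\alpha$, where $u=Q_{\alpha\alpha}^{-1}e$ and $e$ is the coordinate vector of the node next to the port.

Write $Q_{\alpha\alpha}=Q^\circ+D$, where the diagonal matrix $D$ records the outside conductances. The vector $u^\circ=(Q^\circ)^{-1}e$ is the potential of a series circuit held at $1$ at the port and at $0$ at the deleted cell. Each cell has resistance at most $4$ between its ports, by way of its anchor. The current is therefore at least $1/(5L)$. By the maximum principle, $j/(5L)\le u^\circ\le1$ on the $j$-th cell from the deleted one.

The trace of $D$ is at most $4\kappa L$. By Lemma 3(b) and (c), the columns of $Q_{\alpha\alpha}^{-1}$ at gates, ports and anchors have entries at most $5L$. Hence

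$$u^\circ-u=Q_{\alpha\alpha}^{-1}Du^\circ\le20\kappa L^2\,\mathbf 1=\mathbf 1/(10L).$$

So $u\ge j/(10L)$ on the $j$-th cell. The arc contains $h$ cells of weight at least $w$, and thus delivers at least $wh^2/(20L)\ge C_0w$. □

### 5.5 The matrix

Alon and Chung [1] construct, for every $\epsilon>0$ and every integer $m'>0$, a graph with $O(m'/\epsilon)$ vertices and maximum degree $O(1/\epsilon^2)$ that still contains a path of length $m'$ after any $(1-\epsilon)$ portion of its vertices is removed.

Take $\epsilon=1/2$, let $d_*$ be the resulting degree bound, and let $m'=12(d_*+1)m$. We obtain a graph $\mathcal G$ with $n_{\mathcal G}$ vertices, where $12(d_*+1)m\le n_{\mathcal G}=O(m)$. Any set of at least half of its vertices contains a path of length $m$. Color its edges properly with $2d_*$ colors.

Let $\Pi$ consist of the symbols $u$, $v$ and $(c,y,y')$, where $c$ is a color and $y,y'\in\{u,v\}$. Fix a constant $L$ so large that $|\Pi|(2h+1)\le L/4$. Let $M=C_1m$, with the integer constant $C_1$ chosen below. The matrix has three ingredients.

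**Blocks.** Each vertex of $\mathcal G$ receives a *block*, which contains one ring for each point of $\Pi^L$. A *line* of direction $l$ is a set of $|\Pi|$ points that agree outside coordinate $l$. In each block, the cells of this line are the $l$-th cells of the rings at its points. We name these cells, and their gates, by the $l$-th coordinates of the points. Each cell belongs to exactly one line.

**Links.** Let $(X,X')$ be an ordered pair of blocks joined in $\mathcal G$ by an edge of color $c$. On every line, and for all $y,y'\in\{u,v\}$, join gate $(c,y,y')$ of $X'$ to gate $y$ of $X$ and to gate $y'$ of $X'$. These *links* have conductance $a_0\triangleq\kappa/(4d_*)$. Then join each gate to the ground so that its total outside conductance is exactly $\kappa$.

**Wires.** Call the ports and anchors *sockets*. Join every two sockets in different blocks by a *wire*, which is a path of three edges through two new nodes. Each of these edges has conductance $\omega\triangleq\kappa/(\text{number of sockets})=\Theta(1/m)$. Each new node belongs to the block of its adjacent socket.

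The graph is connected and has an edge to the ground, so it defines a rational network $Q$. There are $O(m)$ cells of size $O(m)$, and $O(m^2)$ wires. Thus $Q$ has order $n=O(m^2)$.

### 5.6 Proof of Theorem 2

We show that $N(Q,p)\ge2^m-1$ for every $p>0$ when $m$ is large. Other orders $n$ are then obtained by appending an identity matrix.

*Step 1: sources of force.* Fix a heaviest node in each block. Choose blocks $X_1,\dots,X_{2m+1}$ successively as follows. Take the heaviest available block, and discard every other available block that contains a neighbor of its heaviest node. Each round discards at most $d_*$ blocks, so at least $3n_{\mathcal G}/4$ blocks remain at the end. Let $W_1\ge\dots\ge W_{2m+1}$ be the weights of the chosen blocks. Each remaining block weighs at most $W_*\triangleq W_{2m+1}$.

We can *feed* a socket $y$ of a remaining block from $X_i$, with either sign. Keep the heaviest node of $X_i$, a socket equal or adjacent to it, and the wire from that socket to $y$. Make these nodes free with the chosen sign, and delete the rest of $X_i$. By the choice of the blocks, the heaviest node has no neighbor in a remaining block or in a feed from another $X_j$.

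When the feed is eliminated, the fraction of the force at the heaviest node that reaches $y$ is an entry of $H$. By the Neumann series, it is at least the product of the ratios $c_{jk}/Q_{jj}$ along the kept path to $y$. There are at most four ratios, each at least inverse polynomial in $m$. The heaviest node weighs at least $W_i/n$. For large $m$, the feed therefore delivers a force of modulus at least $2^{-m}W_i$.

*Step 2: two comparable sources.* Suppose that $W_i\le2^{4m}W_{i+1}$ for some $i\le2m$.

In each block, at most a quarter of the lines contain a cell that is not light. Hence some line has only light cells in at least $3n_{\mathcal G}/4$ blocks. At least $n_{\mathcal G}/2$ of these blocks remain after Step 1, and they contain a path $Y_0,\dots,Y_m$ of $\mathcal G$.

On this line, select the cells $u$ and $v$ of each $Y_k$. For $k\ge1$, also select the four cells $(c,y,y')$ of $Y_k$, where $c$ is the color of $Y_{k-1}Y_k$. Since the coloring is proper, the selected gates induce exactly $\mathcal F_m$. Give them their roles in that graph.

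The selected cells lie in distinct rings. Delete their anchors and apply Lemma 10 in each of these rings. Feed port $+$ of the cell $u_0$ from $X_i$ with sign $+$. Feed port $-$ of the cell $v_0$ from $X_{i+1}$ with sign $-$. Delete all nodes outside these rings and feeds.

The hypothesis of Lemma 10 holds. Indeed, the wires at the arcs are deleted. A link at a gate of an arc has a direction $l'$ different from that of the selected line, and it joins rings whose points differ in coordinate $l'$. It therefore leaves the selected line and ends at a deleted node.

Eliminate the arcs and feeds. Each is attached to a single port, so no new couplings arise. The ports of the selected cells now have diagonal entries in $[1,3]$. Their forces have moduli between $C_0w$ and $W\triangleq2W_i$, where $w$ is the weight of the cell. At the two fed ports the modulus is at least $2^{-5m-1}W$.

Put $\varphi_0=2^{-5m-1}W/C_0$. Apply Lemma 9 with target $\varphi_0$ at $u_0$, target $-\varphi_0$ at $v_0$, and target $0$ at the other gates. Divide the resulting objective by $D_0\triangleq1+\kappa-\sigma_M\in[1/2,2]$, and take $t\varphi_0/D_0$ as the parameter. This gives the problem of Lemma 8 with $a=a_0/D_0\le1/8$ and errors $O(2^{5m-c_0M})$. For a large enough constant $C_1$, these errors are at most $a^{5m}$. Lemmas 7 and 8 give $N(Q,p)\ge2^m$.

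*Step 3: many separated sources.* Suppose instead that $W_i>2^{4m}W_{i+1}$ for all $i\le2m$.

Choose anchors $y_1,\dots,y_{2m}$ in distinct remaining blocks. Make $y_i$ free with sign $s_i=(-1)^{i+1}$, and give it the level $k(i)=\lceil i/2\rceil$. Feed it from $X_i$ with sign $s_i$. After the feeds are eliminated, its force is $s_iF_i$, where $2^{-m}W_i\le F_i\le2W_i$. Give it the offset $-2^{-k}F_i$ if $i=2k-1$, and $(1-2^{-k})F_i$ if $i=2k$.

Whenever $k(j)<k(i)$ and $s_j\ne s_i$, keep the wire from $y_j$ to $y_i$. Its node next to $y_j$, the *tail*, is one-sided with sign $+$. Its node next to $y_i$, the *head*, is one-sided with sign $-$ and has offset $-2\rho_{ji}$, where

$$\rho_{ji}\triangleq2^{-k(j)}F_i\le W_i .$$

Delete all other nodes. For binary digits $\beta_1,\dots,\beta_m$, put

$$t=\sum_{l\le m}\beta_l2^{-l}+2^{-m-1},\qquad\tau_k=t-\sum_{l<k}\beta_l2^{-l}-2^{-k}.$$

Then $2^{-m-1}\le|\tau_k|<2^{-k}$, and $\tau_k>0$ exactly when $\beta_k=1$. Call $j$ *low* if $s_j\tau_{k(j)}<0$.

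We construct the solution of (9) at this $t$. On a wire leaving $y_j$, set the tail to zero if $j$ is low, and set the head to zero otherwise. Solve the stationarity equations at all other nodes. These equations separate into one system for each anchor. Eliminating the wire nodes gives the following equation for the value $\xi_i$ at $y_i$:

$$\tilde d_i\,\xi_i=b_{y_i}+s_iF_it-\sum_{j\text{ low}}\rho_{ji}+\epsilon_i=s_iF_i\tau_{k(i)}+\epsilon_i .$$

The sum runs over the wires entering $y_i$. The coefficient satisfies $1/2\le\tilde d_i\le n$. The term $\epsilon_i$ comes from the weights of the wire nodes in the block of $y_i$, so $|\epsilon_i|\le W_*\le2^{-m-2}F_i$. Thus $\xi_i<0$ exactly when $i$ is low, and

$$2^{-m-2}F_i/n\le|\xi_i|\le4\cdot2^{-k(i)}F_i .$$

For large $m$, every kept wire from $y_j$ to $y_i$ therefore satisfies

$$\omega|\xi_i|\le\rho_{ji},\qquad\omega|\xi_j|\ge2^{-3m}W_j\ge8W_i .$$

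It remains to check the one-sided nodes. If $j$ is low, then

$$2\omega\,\xi_{\rm head}=\omega\xi_i-2\rho_{ji}-tp_{\rm head}<0,\qquad\omega(\xi_j+\xi_{\rm head})+tp_{\rm tail}\le-8W_i+W_*<0 .$$

So the head is feasible, and zero is optimal for the tail. If $j$ is not low, then

$$2\omega\,\xi_{\rm tail}=\omega\xi_j+tp_{\rm tail}\ge8W_i,\qquad\omega(\xi_i+\xi_{\rm tail})-2\rho_{ji}-tp_{\rm head}\ge4W_i-3\rho_{ji}-W_*\ge0 .$$

So the tail is feasible, and zero is optimal for the head.

We have found the solution of (9). Its value at $y_{2m-1}$ is positive when $\beta_m=1$ and negative when $\beta_m=0$. It thus alternates in sign along the $2^m$ values of $t$. Lemma 7 gives $N(Q,p)\ge2^m-1$. □

## 6 Matrices without zero entries

The preceding proof uses zero entries of $Q$ to keep very large weights from acting on the whole network. The last result shows that some zero entries are necessary.

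**Proposition 11** *Let $Q$ be a Stieltjes matrix whose off-diagonal entries are all negative. If $p_i=\rho^i$ and $\rho$ is sufficiently large in terms of $Q$, then $N(Q,p)\le n^2+1$.*

*Proof* Let $\gamma$ decrease. Consider an interval with constant sign vector $s$ and nonempty support $\alpha$, and put $k=\max\alpha$. There $x_\alpha$ moves at the rate $Q_{\alpha\alpha}^{-1}(s\circ p)_\alpha$. Outside $\alpha$, the residual $-(q+Qx)$ moves at the rate $H(s\circ p)_\alpha$.

Both $Q_{\alpha\alpha}^{-1}$ and $H$ are entrywise positive. For $\rho$ large enough, uniformly over the finitely many sign vectors, all these rates therefore have sign $s_k$. Moreover, the rate of each residual with index $j<k$ exceeds $p_j$ in modulus.

It follows that $x_k$ moves away from zero, so the largest index in the support never decreases. While this index equals $k$, condition (3) allows each variable $j<k$ to pass through the states $-,0,+$ only in the direction $s_k$. This accounts for at most $2(k-1)+1$ pieces. Summing over $k$ and adding the piece on which $x=0$ gives $n^2+1$. □

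Matrices without zero entries are dense among Stieltjes matrices, but these weights cannot be chosen uniformly. For fixed $p$ and $q$, a sufficiently small perturbation of $Q$ does not decrease the number of pieces. Hence, for each large $n$, the required $\rho$ tends to infinity as the matrix approaches the one in Theorem 2.

## References

1. Alon, N., Chung, F.R.K.: Explicit construction of linear sized tolerant networks. Discrete Math. **72**, 15–19 (1988)
2. Black, A.E.: Exponential lower bounds for many pivot rules for the simplex method (2024). arXiv:2403.04886
3. Doyle, P.G., Snell, J.L.: Random Walks and Electric Networks. Mathematical Association of America (1984)
4. Duan, J., Soussen, C., Brie, D., Idier, J., Wang, Y.-P.: A sufficient condition on monotonic increase of the number of nonzero entry in the optimizer of ℓ-1 norm penalized least-square problem (2011). arXiv:1104.3792
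5. Gärtner, B., Jaggi, M., Maria, C.: An exponential lower bound on the complexity of regularization paths. J. Comput. Geom. **3** (2012). arXiv:0903.4817
6. Gómez, A., He, Z., Pang, J.S.: Linear-step solvability of some folded concave and singly-parametric sparse optimization problems. Math. Program. (2022). https://doi.org/10.1007/s10107-021-01766-4
7. He, Z., Han, S., Gómez, A., Cui, Y., Pang, J.S.: Comparing solution paths of sparse quadratic minimization with a Stieltjes matrix. Math. Program. (2023). https://doi.org/10.1007/s10107-023-01966-0
8. Klee, V., Minty, G.J.: How good is the simplex algorithm? In: Inequalities III, pp. 159–175. Academic Press (1972)
9. Li, Y., Singer, Y.: The well tempered Lasso (2018). arXiv:1806.03190
10. Mairal, J., Yu, B.: Complexity analysis of the Lasso regularization path. In: Proceedings of the 29th International Conference on Machine Learning (2012)
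11. Pang, J.S., Chandrasekaran, R.: Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. Math. Program. Study **25**, 13–27 (1985)
12. Sharma, D.: Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms (2026). arXiv:2611.41887
13. Telgarsky, M.: Representation benefits of deep feedforward networks (2015). arXiv:1509.08101
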